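# Detecting Deficiencies of Unknown Frequency: The Shape of an Optimal Testing Structure

Claude

*Autonomous unpublished manuscript*

Since Dorfman's proposal of 1943 [**2**], the usual first step in pooling blood samples has been to choose the group size from the prevalence $p$ of the disease. Zimmerman [**11**] studied the best nested arrangement of tests that can be laid out completely in advance when $p$ is known. He proved that each group should be divided in two, and that the group sizes can be bounded in terms of $p$ alone. His computations also indicated that the divisions follow the Fibonacci numbers and do not depend on $p$.

The last observation invites a question. Suppose the tests must be laid out, or wired, *before* the prevalence is known. If every value of $p$ calls for the same divisions, we might expect an average over $p$ to call for them too. What does the optimal arrangement actually look like? Our assumptions are these:

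(i) Each of $n$ samples must be classified. A test costs one unit, and is positive exactly when its group contains a positive sample.

(ii) The prevalence $p$ is drawn once from a known distribution on $(0,1)$, called the prior, and is not revealed. Given $p$, the samples are independently positive with probability $p$.

(iii) Each tested group is contained in, or disjoint from, each group tested earlier.

(iv) The order of the tests is fixed beforehand. A test is skipped when its result follows logically from earlier results.

Only (ii) differs from the setting of [**11**].

The answer depends on the prior near zero. There is a best group size for large populations if and only if $\Pr(p\le x)=O(x)$ as $x\to0$. When this condition fails, as it does for the familiar Jeffreys prior, optimal arrangements contain arbitrarily large groups, and division in two gives way to a different rule:

> *A large group is divided into nearly equal parts, and the number of parts is close to the reciprocal of the probability that the group contains exactly one positive sample.*

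We prove this for every such prior, with a bounded number of exceptions among the subgroups of any one group. We also prove, for every prior, that the optimal expected number of tests stays within a constant of a linear function of $n$. Throughout, the prior is fixed, and constants implied by $O$ and $\Theta$ may depend on it.

## Some points about earlier work

For known $p$, Malinovsky [**6**] has pointed out that Zimmerman's algorithm refines Procedure $R_3$ of Sobel and Groll [**9**]. Hierarchical designs for independent samples are studied further in [**1**, **3**, **8**].

For unknown $p$, Sobel and Groll [**10**] gave a Bayesian procedure that revises its group sizes as results arrive, which (iv) forbids. Among predetermined designs, Malinovsky and Albert [**7**] treat minimax and Jeffreys-prior group sizes, and Landolfi and Lall [**5**] treat exchangeable samples. Both papers concern Dorfman's procedure, which has a single layer of groups. Here the number of layers is unrestricted, and we know of no earlier description of the optimum in that case.

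Two tools are borrowed. Formula (2) below is Zimmerman's formula for the value of a test, averaged over $p$. The local alterations in Lemma 1 are of the kind used in [**11**], and by Graham, Li and Yao [**4**] for a similar cost on trees. The main arguments instead compare a group with many others assembled from copies of its own parts.

## Terminology and two simple cases

Put $q=1-p$, and let $E$ denote expectation. For a group of $m$ samples define

$$Q(m)=E[q^m],\qquad d(m)=Q(m-1)-Q(m),\qquad s(m)=m\,d(m).$$

Thus $Q(m)$ is the probability that the group has no positive sample, and $s(m)$ is the probability that it has exactly one. The sequence $Q$ is convex and decreases strictly to $0$. By convexity,

$$Q(t)\ge Q(m)-(t-m)\,d(m)\qquad\text{for integers } t\ge0,\ m\ge1. \tag{1}$$

We will also use the constant $\sigma=E[p^2]$, which satisfies $0<\sigma\le 1-Q(1)$.

DEFINITION 1. A *pool* is either a single sample or a group divided into an ordered list of $k\ge2$ smaller pools, its *parts*. The size of a pool $T$ is written $|T|$. A *structure* is a division of the population into pools, its *top pools*. Its *height* is the greatest number of pools of size at least two that contain any one sample.

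All the pools of a structure, at every depth, are scheduled for testing, each before its parts and the parts in order. A top pool is always tested. A part other than the last is tested when the pool containing it is positive. The last part is tested when some earlier part is positive, since otherwise its result is known.

The *cost* $C$ of a pool or structure is its expected number of tests. If $T$ has size $m$ and parts $T_1,\dots,T_k$ of sizes $t_1,\dots,t_k$, the rules just given show that

$$C(T)=\bigl(1-kQ(m)-\eta\bigr)+\sum_{i=1}^kC(T_i),\qquad\text{where }\ \eta=Q(m-t_k)-Q(m). \tag{2}$$

Note that $0\le\eta\le Q(1)\le 1-\sigma$. Following [**11**], we call $1-kQ(m)-\eta$ the *value* of the test of $T$. The cost of a structure is $n$ plus the sum of these values over its pools of size at least two. A structure is *optimal* if its cost is the least possible for $n$ samples. We will see in Lemma 1 that an optimal structure contains no test of positive value, just as when $p$ is known.

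**The uniform prior** Here $Q(m)=1/(m+1)$. A pool whose parts are $m\ge2$ single samples has the positive value $(m-1)/(m^2+m)$. Any structure that uses pooling contains such a pool, so individual testing is optimal for every $n$.

**The Jeffreys prior** This prior has density $1/(\pi\sqrt{pq})$, and $Q(m)=\binom{2m}{m}4^{-m}$. A pool with two parts has value at least $1-Q(1)-Q(2)=1/8$, so no binary structure improves on individual testing. Yet a pool of four single samples has value

$$1-\tfrac5{16}-3\cdot\tfrac{35}{128}=-\tfrac{17}{128}.$$

Pooling pays, but only if we give up division in two.

## Two theorems concerning large populations

DEFINITION 2. Let $\gamma$ be the infimum of $C(T)/|T|$ over all pools. A pool is *perfect* if it attains this infimum.

When a perfect pool exists, a large population can simply be covered with copies of it, apart from a bounded remainder.

THEOREM 1. *A perfect pool exists if and only if $\Pr(p\le x)=O(x)$ as $x\to0$. If none exists, then for each $L$ there is a $\delta>0$ such that every structure with pools of size at most $L$, and every binary structure, costs at least $(\gamma+\delta)n$.*

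For a beta prior, with density proportional to $p^{a-1}q^{b-1}$, there is therefore a perfect pool exactly when $a\ge1$. The two cases above lie on opposite sides of this line.

Without a perfect pool, one might expect a separate loss from rounding at every layer of the structure. The next theorem says that the total loss stays bounded.

THEOREM 2. *For every prior, the cost of an optimal structure on $n$ samples is $\gamma n+O(1)$.*

## The pattern of divisions

A rough calculation, in the spirit of [**3**], suggests what to look for. Suppose that groups of size $m$ are nearly always tested, and are divided into parts of size $t$. The cost per sample of these two layers is about $1/m+(1-Q(m))/t$. As a function of $m$ this is stationary when $t=m^2d(m)$, that is, when the number of parts is $1/s(m)$. The calculation assumes equal parts and ignores rounding, so it is only a guide.

DEFINITION 3. Let $0<\varepsilon\le\frac12$. A pool of size $m\ge1/\varepsilon$, with parts of sizes $t_1,\dots,t_k$, is *$\varepsilon$-regular* if

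$$|k\,s(m)-1|\le\varepsilon\qquad\text{and}\qquad\sum_{i=1}^k\Bigl|t_i-\frac mk\Bigr|\le\varepsilon m .$$

A *family* is either the list of parts of one pool or the list of top pools.

THEOREM 3. *Suppose that $\Pr(p\le x)/x$ is unbounded, and let $0<\varepsilon\le\frac12$. There is a number $N$, depending only on $\varepsilon$ and the prior, such that in every family of every optimal structure all but at most $N$ pools are $\varepsilon$-regular.*

No smoothness of the prior is required. By Theorems 1 and 2, the largest pool of an optimal structure grows without bound as $n\to\infty$ for these priors. Part (a) of the next theorem shows that large pools have many parts, so the exceptions are a vanishing fraction of their families.

THEOREM 4. *For every prior, each optimal structure has the following properties.*

*(a) A pool of size $m\ge2$ has at least $1+\sigma/Q(m)$ parts and at most $6/s(m)$ parts.*

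*(b) If the pools of size at least two containing a given sample have $k_1,\dots,k_h$ parts, then $\sum_j1/(k_j-1)\le1/\sigma$.*

*(c) The height is $O(\log n/\log\log n)$. For the prior with density $1/(p\ln^2(e/p))$, the height has exactly this order.*

For the usual priors we can be more explicit. The following theorem includes all beta priors with $a<1$.

THEOREM 5. *Suppose that $\Pr(p\le x)\sim c\,x^a/\Gamma(1+a)$ as $x\to0$, where $0<a<1$ and $c>0$. Then $Q(m)\sim cm^{-a}$ and $s(m)\sim acm^{-a}$. In an optimal structure every pool of size $m\ge2$ has $\Theta(m^a)$ parts, each of size $O(m^{1-a})$, and the height is*

$$\frac{\ln\ln n}{\ln\bigl(1/(1-a)\bigr)}+O(1).$$

For these priors the regular pools of Theorem 3 have about $m^a/(ac)$ parts, and their tests have value close to $1-1/a$ when $\varepsilon$ is small. Where the Fibonacci numbers grow geometrically, the sizes now grow doubly exponentially.

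**An example** For the Jeffreys prior, $a=1/2$ and $c=1/\sqrt\pi$. A regular pool has about $2\sqrt{\pi m}$ parts, and its test has value close to $-1$. Table 1 shows three pools built in this manner. The first consists of single samples, and each of the others consists of copies of the one before. They illustrate the rule and are not claimed to be exactly optimal.

TABLE 1: Successive pools for the Jeffreys prior

| size $m$ | parts $k$ | $1/s(m)$ | value | cost per sample |
|---|---|---|---|---|
| 13 | 13 | 12.4 | −1.02 | .92147 |
| 2,119 | 163 | 163.2 | −1.00 | .92099 |
| 56,424,732 | 26,628 | 26,628 | −1.00 | .92099 |

## Adjacent remarks

**Concerning dependence** By de Finetti's theorem, assumption (ii) covers every infinite exchangeable sequence of samples whose limiting frequency of positives lies strictly between 0 and 1 almost surely. The theorems can therefore be read as statements about correlated samples.

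**Concerning the limits of the results** The theorems describe large pools and large populations. They do not give $\gamma$ in closed form or determine the smallest pools, and they do not decide which priors with a perfect pool have binary optimal structures. As Table 1 shows, the upper layers may save very little per sample. Their interest is that exact optimality forces them to appear.

## Proofs

It will be useful to pay a rebate $u$, with $0\le u\le\sigma$, for each top pool. Call a structure *$u$-optimal* if it minimizes its cost less its rebates among structures on the same samples. Optimal then means $0$-optimal.

The *drop* $D$ of a pool of size $m$ is $Q(m)-Q(M)$ if it is a part of a pool of size $M$, and $Q(m)-u$ if it is a top pool. In either case $D\le Q(m)$.

### Three lemmas

LEMMA 1. *Let $T$ be a pool of size $m\ge2$, with $k$ parts, in a $u$-optimal structure. Its last part is a largest part, and:*

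*(a) its value is at most $0$, and $(k-1)D\ge\sigma$;*

*(b) $(k-1)\eta\le1$ and $k\,s(m)\le6$;*

*(c) $(k-2)\eta\le D$ if $T$ is a top pool, and $(k-2)\eta\le(D+D')/\sigma$ if $T$ is a part of a pool with drop $D'$.*

Proof: No alteration of the structure can lower its rebated cost. Reordering the parts of $T$ affects only $\eta$, which increases strictly with $t_k$. Hence the last part is a largest one.

(a) Erase the test of $T$ and let its parts take its place. Put $v(q)=1-q^{m-t_k}-(k-1)q^m$, so that the value of the erased test is $E[v]$. If $T$ is a top pool, or a part other than the last, the rebated cost changes by

$$-E[v]-(k-1)(Q(m)-D)=(k-1)D-\bigl(1-Q(m-t_k)\bigr).$$

This is nonnegative, which gives both claims. If $T$ is a last part, and the earlier parts contain $\ell$ samples in all, the change is

$$-E[v(q)(1-q^\ell)]=(k-1)D-E\bigl[(1-q^{m-t_k})(1-q^\ell)\bigr].$$

The last expectation is at least $E[p^2]$, so $(k-1)D\ge\sigma$. Both $v(q)$ and $1-q^\ell$ decrease with $q$, so Chebyshev's inequality for monotone functions gives $E[v]\,E[1-q^\ell]\le E[v(1-q^\ell)]\le0$.

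(b) Gather $j\ge2$ of the first $k-1$ parts, of total size $t$, into one new part. The new test has value at most $1-jQ(t)$, and the value of $T$ rises by $(j-1)Q(m)$. Therefore

$$j\bigl(Q(t)-Q(m)\bigr)\le1,$$

and this is trivially true for $j=1$. Taking $j=k-1$ gives the first claim. Now take the $j=\lfloor k/2\rfloor\ge k/3$ smallest parts. Then $t\le m/2$, so $Q(t)-Q(m)\ge s(m)/2$ by (1). This gives the second.

(c) We may assume $k\ge3$. Remove the last part from $T$ and place it just before $T$, in the family of $T$. What remains of $T$ has value at most $1-(k-1)(Q(m)+\eta)$, so its value has risen by at most $Q(m)-(k-2)\eta$.

If $T$ is a top pool, we collect one more rebate, and so $0\le D-(k-2)\eta$. Otherwise let the pool above $T$ have size $M$ and correction term $\eta'$ in (2). Its value rises by at most $\eta'-Q(M)$, so $(k-2)\eta\le D+\eta'$. By (a) and (b), applied to that pool, $\eta'\le D'/\sigma$. ∎

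Next define

$$\gamma_u=\inf_T\frac{C(T)-u}{|T|},\qquad r_u(T)=C(T)-u-\gamma_u|T|.$$

We call $r_u(T)\ge0$ the *$u$-slack* of $T$. Clearly $0\le\gamma_u\le\gamma_0=\gamma$, and hence

$$r_0(T)\le r_u(T)+u. \tag{3}$$

For a pool of size $m\ge 2$, formula (2) can be rewritten as

$$r_u(T)+\eta=1-u+\sum_{i=1}^k\bigl(C(T_i)-Q(m)-\gamma_u|T_i|\bigr). \tag{4}$$

LEMMA 2. *For $0<u\le\sigma$ there is a pool $B_u$ with $r_u(B_u)=0$. Taken alone, it is a $u$-optimal structure. If no pool is perfect, its size $b_u$ tends to infinity as $u\to0$.*

Proof: Suppose $T$ has size $m\ge2$ and $Q(m)\le u$. Since $1-\eta\ge\sigma\ge u$, formula (2) gives $C(T)-u\ge\sum_i(C(T_i)-u)$. Some part of $T$ therefore does at least as well as $T$ in the infimum defining $\gamma_u$. Since $Q(m)\to0$, only finitely many pools need be considered, and the infimum is attained.

Every structure on $b_u$ samples has rebated cost at least $\gamma_ub_u$, so $B_u$ is $u$-optimal. Finally, $r_0(B_u)\le u$ by (3). If no pool is perfect, $r_0$ has a positive minimum over the pools of any bounded size, so $b_u\to\infty$. ∎

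LEMMA 3. *Let $U_1,\dots,U_j$ be pools of total size $t$.*

*(a) If $j\ge1$, some pool of size $t$ costs at most $1-jQ(t)+\sum_iC(U_i)$.*

*(b) For any $j\ge0$, $m\ge1$ and $0\le u\le\sigma$, the quantity*

$$1-u+\sum_{i=1}^j\bigl(C(U_i)-Q(m)-\gamma_u|U_i|\bigr)+j\,(t-m)\,d(m) \tag{5}$$

*is nonnegative. If $j\ge1$, it is at least the $u$-slack of some pool of size $t$.*

Proof: For (a), use the pool with these parts if $j\ge2$, and $U_1$ itself if $j=1$. For $j\ge1$, part (b) follows from (a) and (1). For $j=0$ the quantity is $1-u$. ∎

### Proofs of the theorems

**Proof of Theorem 1** We have

$$Q(m)=\int_0^1m(1-x)^{m-1}\Pr(p\le x)\,dx,\qquad Q(m)\ge\tfrac14\Pr(p\le1/m)\quad(m\ge2). \tag{6}$$

Hence $\Pr(p\le x)=O(x)$ if and only if $mQ(m)$ is bounded.

Suppose first that $mQ(m)$ is unbounded, and let $T$ be any pool. Choose $m$ so that $j=\lfloor m/|T|\rfloor$ satisfies $jQ(m)>1$. A test placed above $j$ copies of $T$ has value at most $1-jQ(m)<0$. The resulting pool has a lower cost per sample, so $T$ is not perfect.

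Suppose instead that $mQ(m)\le A$ for all $m$, and assume that no pool is perfect. Consider $B_u$ for small $u$, so that its size $m$ is large. By Lemma 1(a) it has $k\ge\sigma m/A$ parts. At least half of them therefore have size at most $2A/\sigma$. Let $\delta_0>0$ be the least $0$-slack of a pool of such a size. By (2),

$$r_0(B_u)=1-\eta-kQ(m)+\sum_ir_0(T_i)\ge\sigma+k\bigl(\delta_0/2-Q(m)\bigr)\ge\sigma$$

once $u$ is small enough. This contradicts $r_0(B_u)\le u$.

For the last assertion, there are finitely many pools of size at most $L$, and each has cost per sample greater than $\gamma$. In a binary structure, a top pool of size $m\ge2$ has value at least $\sigma-Q(m)$. Repeatedly erasing the top tests with $Q(m)<\sigma$ lowers the cost and leaves only pools of bounded size. The same conclusion follows. ∎

**Proof of Theorem 2** Every structure costs at least $\gamma n$. If a perfect pool exists, the upper bound follows by using copies of it and testing the remainder individually. Assume that none exists, and put $w_0=\min(\sigma,Q(1))/10$.

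For $t\ge b_u$, let $\rho_u(t)$ be the least total $u$-slack of a list of exactly $\lfloor t/b_u\rfloor$ pools of total size $t$. It is zero when $b_u$ divides $t$. We will bound it by spreading the remainder over many pools, and handing a problem of divisibility down to only one of them.

*Step 1: Changing the size of one pool.* Suppose that $0<u\le w_0$, that $m=b_u$, and that $w=Q(m)\le w_0$. Then $m\ge2$. Apply Lemma 1 to $B_u$, whose drop is $D=w-u$. Part (a) gives $D>0$ and $k-1\ge\sigma/D\ge10$, and part (c) then gives

$$\eta\le2D^2/\sigma\le D.$$

Write $s=s(m)$, $K=m/b_w$ and $G=(\gamma_u-\gamma_w)m$. Identity (4) for $B_u$ reads $\eta=1-u+\sum_ir_w(T_i)-G$, so

$$G\ge1-u-\eta\ge\tfrac12.$$

On the other hand, $\gamma_u\le(C(B_w)-u)/b_w=\gamma_w+D/b_w$, so $G\le KD$. Hence

$$1/K\le2D\le1/5. \tag{7}$$

Consider a list of $j$ pools with total size $xm$ and total $w$-slack $\rho$. For this list the quantity (5) is

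$$1-u+\rho-Gx+js(x-1)\ \le\ \rho+x\eta+(x-1)\bigl(js-(1-u)\bigr). \tag{8}$$

First let the list consist of $j$ copies of $B_w$, so that $\rho=0$ and $j=xK$. By (7) we can choose $j$ to make $x$ lie in $[1+D,1+3D]$, and also to make it lie in $[1-3D,1-D]$. The right side of (8) is nonnegative for both choices, and $\eta=O(D^2)$. The two resulting inequalities give

$$Ks=1-u+O(D),\qquad\text{and hence}\qquad s=O(D).$$

Now let $xm$ be any integer with $\frac12\le x\le3$, and use a list attaining $\rho_w(xm)$. It has $j=\lfloor xK\rfloor\ge1$ members, so $js-(1-u)=(x-1)(1-u)+O(D)$. By (8) and Lemma 3, there is a pool of size $xm$ whose $u$-slack is at most

$$\rho_w(xm)+O\bigl((x-1)^2+D^2\bigr). \tag{9}$$

*Step 2: Spreading a remainder.* Keep the notation of Step 1. Given $t\ge m$, put $J=\lfloor t/m\rfloor$ and $J'=\min(J,\lceil1/D\rceil)$. Use $J-J'$ copies of $B_u$. This leaves $y$ samples, where $J'm\le y<(J'+1)m$.

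Cut these samples into $J'$ pieces, rounding each of the cut points $iy/J'$, $1\le i<J'$, down to a multiple of $b_w$. By (7), each piece has size $xm$ with $1-2D\le x\le1+1/J'+2D$. Every piece except possibly the last has size divisible by $b_w$. Let the last have size $t'$. Applying (9) to all the pieces gives

$$\rho_u(t)\le\rho_w(t')+O(1/J'+J'D^2)\le\rho_w(t')+O(1/J+D). \tag{10}$$

Moreover,

$$\lfloor t'/b_w\rfloor\ge\lfloor K/2\rfloor\ge 1/(8D). \tag{11}$$

*Step 3: Summing over the layers.* Let $L_0$ be the least integer with $Q(L_0)\le w_0$, and let $n\ge L_0$. By Lemma 2 we can choose $0<u_0\le w_0$ with $b_{u_0}>n$. Define $u_{i+1}=Q(b_{u_i})$ for as long as $b_{u_i}\ge L_0$.

Step 1 applies at each stage. The sizes $b_{u_i}$ decrease by (7), so the process ends at some $u_\ell$ with $b_{u_\ell}<L_0$. The drops $D_i=u_{i+1}-u_i$ are positive, and their sum is at most $w_0$.

At the last stage, $\rho_{u_\ell}(t)\le4L_0$ for every $t\ge b_{u_\ell}$. Indeed, we may use copies of $B_{u_\ell}$ and one pool of size less than $2L_0$, which has fewer than $4L_0$ tests.

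Let $i$ be the first index with $b_{u_i}\le n$, and apply (10) repeatedly, starting from $\rho_{u_i}(n)$. The first term $1/J$ is at most $1$. By (11), each later one is at most eight times the preceding drop. Therefore

$$\rho_{u_i}(n)\le4L_0+O\Bigl(1+\sum_jD_j\Bigr)=O(1).$$

Finally, $u_i=Q(b_{u_{i-1}})\le Q(n)$. Applying Lemma 3(a) to a list attaining $\rho_{u_i}(n)$ gives a pool on $n$ samples of cost at most $1+\rho_{u_i}(n)+\gamma_{u_i}n\le\gamma n+O(1)$. ∎

**Proof of Theorem 3** By Theorem 1, no pool is perfect. By Theorem 2 and Lemma 3(a), there is a constant $A$ such that for every $t\ge1$ some pool of size $t$ costs at most $\gamma t+A$.

*Step 1: A family has bounded total slack.* The top pools of an optimal structure have total $0$-slack at most $A$. Now consider a pool of size $M$ in that structure, with parts $T_i$, and suppose that $u=Q(M)\le\sigma$.

Cover $M$ samples with copies of $B_u$ and, if necessary, one pool of size $t<b_u$ costing at most $\gamma t+A$. Since $\gamma b_u\le C(B_u)=\gamma_ub_u+u$, this last pool has $u$-slack at most

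$$A-u+(\gamma-\gamma_u)b_u\le A.$$

By Lemma 3(a), some pool of size $M$ costs at most $1+A+\gamma_uM$. The given pool costs $1-\eta+\sum_ir_u(T_i)+\gamma_uM$. Exchanging it for another pool of the same size changes no value outside it, so optimality gives

$$\sum_ir_u(T_i)\le A+1. \tag{12}$$

*Step 2: Small slack forces regularity.* Let $T$ be any pool of size $m\ge2$ in an optimal structure, with parts $T_1,\dots,T_k$ of sizes $t_1,\dots,t_k$. Let $0\le u\le\sigma$, and write

$$s=s(m),\qquad c_i=C(T_i)-Q(m)-\gamma_ut_i,\qquad z=r_u(T)+\eta+s/4.$$

By Lemma 1(a) and (b),

$$z\le r_u(T)+\frac3{k-1}\le r_u(T)+\frac{3Q(m)}\sigma. \tag{13}$$

Choose numbers $\theta_i\in[-1,1]$, and put $\kappa=\frac1k\sum\theta_i$ and $\mu=\frac1m\sum\theta_it_i$. Form a random list containing $\xi_i$ copies of $T_i$. Here the $\xi_i$ are independent, and $\xi_i$ is obtained by rounding $1+\theta_i$ up or down so as to preserve its mean. Each $\xi_i$ has variance at most $1/4$. The length $j$ and total size $t$ of the list thus satisfy

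$$E[j(t-m)]=k(1+\kappa)\,m\mu+\sum_it_i\operatorname{Var}\xi_i\le km(1+\kappa)\mu+m/4.$$

The quantity (5) is nonnegative for every outcome. Taking its expectation and using (4), we obtain

$$0\le z+\sum_i\theta_ic_i+ks(1+\kappa)\mu. \tag{14}$$

We use (14) in two ways. First let every $\theta_i$ equal $\theta$. By (4), $\sum c_i=r_u(T)+\eta-(1-u)$, so

$$0\le2z+\theta\bigl[(1+\theta)ks-(1-u)\bigr].$$

If $z\le1$ we may take $\theta=\pm\sqrt z$. Since $ks\le6$, this gives

$$|ks-1|\le u+8\sqrt z. \tag{15}$$

Second, call a part small if $t_i<m/k$. Let $\alpha$ be the fraction of the parts that are small, and $\beta$ the fraction of the samples that they contain. With $\tau=\alpha-\beta$, we have $\sum|t_i-m/k|=2\tau m$.

Take $\theta_i=1-(\alpha+\beta)/2$ for small parts and $\theta_i=-(\alpha+\beta)/2$ for the others. Then $\kappa=\tau/2$ and $\mu=-\tau/2$. Average (14) for this choice and for its negative. The linear terms cancel, leaving

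$$ks\,\tau^2\le4z. \tag{16}$$

*Step 3: Counting the exceptions.* By (15) and (16), there is a $\delta\in(0,\sigma]$ such that $u\le\delta$ and $z\le2\delta$ imply both inequalities of Definition 3. Choose an integer $L\ge1/\varepsilon$ with $3Q(L)/\sigma\le\delta$. Since no pool is perfect, we can then choose $\delta'\in(0,\delta]$ so that every pool of size less than $L$ has $r_0>2\delta'$.

Let $T$ be a pool in an optimal structure, and suppose that $u\le\delta'$ and $r_u(T)\le\delta'$. By (3), $T$ has size at least $L$. By (13), $z\le2\delta$. Hence $T$ is $\varepsilon$-regular.

It follows from Step 1 that at most $(A+1)/\delta'$ top pools fail to be $\varepsilon$-regular. The same bound holds for the parts of any pool whose size $M$ satisfies $Q(M)\le\delta'$. All other pools have bounded size, and so a bounded number of parts. ∎

**Proof of Theorem 4** Part (a) follows from Lemma 1(a) and (b), since $D\le Q(m)$.

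Let $1=m_0<m_1<\dots<m_h$ be the sizes of the pools containing a given sample. The drops $D_1,\dots,D_h$ have sum $Q(m_1)\le1$. Since $1/(k_j-1)\le D_j/\sigma$, part (b) follows.

For (c), let $1\le j\le h-2$. The last part of a pool is a largest one, so (1) gives $\eta_j\ge m_{j-1}d(m_j)$. It also gives

$$D_j+D_{j+1}=Q(m_j)-Q(m_{j+2})\le m_{j+2}\,d(m_j).$$

By Lemma 1(c), therefore, $\sigma(k_j-2)\le m_{j+2}/m_{j-1}$. The ratios on the right all exceed $1$, and their product is at most $n^3$. By (b), at least $h/2$ of the indices $1,\dots,h$ satisfy $k_j-1\ge\sigma h/2$. For large $h$ we conclude that

$$(\sigma^2h/2-1)^{h/2-2}\le n^3,$$

and so $h=O(\log n/\log\log n)$.

For the lower bound, note that an optimal structure has at most $1/Q(n)$ top pools. Otherwise a test above them all would have negative value. For the stated density, (6) gives $Q(n)\ge1/(4\ln(en))$. Integrating over $1/(2m)\le p\le1/m$ gives $s(m)\ge1/(2e\ln^2(2em))$. By (a), every family then has $O(\log^2n)$ members. Reaching $n$ samples requires height at least $(\frac12-o(1))\ln n/\ln\ln n$. ∎

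**Proof of Theorem 5** Substitute $x=y/m$ in the integral in (6). Dominated convergence gives $Q(m)\sim cm^{-a}$. Now apply (1) with $t=\lfloor(1\pm\theta)m\rfloor$, let $m\to\infty$, and then let $\theta\to0$. This gives $s(m)\sim acm^{-a}$. By Theorem 4(a), a pool of size $m\ge2$ has $k=\Theta(m^a)$ parts.

Its largest part satisfies $t_kd(m)\le\eta$ by (1), and $(k-2)\eta\le Q(m)/\sigma$ by Lemma 1(c). For large $m$ it follows that

$$\frac mk\le t_k\le\frac{m\,Q(m)}{\sigma(k-2)s(m)}=O(m/k).$$

Thus $\ln t_k=(1-a)\ln m+O(1)$ for all $m\ge2$.

After $i$ steps down from a top pool, the logarithm of the size is therefore at most $(1-a)^i\ln n+O(1)$, the errors being bounded by a geometric series. When $i$ reaches $\ln\ln n/\ln(1/(1-a))$ the size is bounded, and only a bounded number of further steps is possible. This is the upper bound on the height.

For the lower bound, recall that there are at most $1/Q(n)$ top pools. One of them has size at least $nQ(n)=\Theta(n^{1-a})$. Start there and always pass to a largest part. After $i$ steps the logarithm of the size is at least $(1-a)^{i+1}\ln n-O(1)$. We cannot reach a single sample until $i\ge\ln\ln n/\ln(1/(1-a))-O(1)$. ∎

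## References

1. I. Armendáriz, P. A. Ferrari, D. Fraiman, J. M. Martínez and S. Ponce Dawson, Group testing with nested pools, arXiv:2005.13650.
2. R. Dorfman, The detection of defective members of large populations, *Ann. Math. Statist.* **14** (1943) 436–440.
3. H. M. Finucan, The blood testing problem, *Appl. Statist.* **13** (1964) 43–50.
4. R. L. Graham, M. Li and F. F. Yao, Optimal tree structures for group key management with batch updates, *SIAM J. Discrete Math.* **21** (2007) 532–547.
5. N. C. Landolfi and S. Lall, Optimal Dorfman group testing for symmetric distributions, *SIAM J. Math. Data Sci.* **6** (2024).
6. Y. Malinovsky, Follow up on Detecting Deficiencies: An Optimal Group Testing Algorithm, arXiv:1802.09992.
7. Y. Malinovsky and P. S. Albert, A note on the minimax solution for the two-stage group testing problem, *Amer. Statist.* **69** (2015) 45–52.
8. Y. Malinovsky, G. Haber and P. S. Albert, An optimal design for hierarchical generalized group testing, *J. R. Stat. Soc. Ser. C* **69** (2020) 607–621.
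9. M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, *Bell System Tech. J.* **38** (1959) 1179–1252.
10. M. Sobel and P. A. Groll, Binomial group-testing with an unknown proportion of defectives, *Technometrics* **8** (1966) 631–656.
11. S. Zimmerman, Detecting deficiencies: An optimal group testing algorithm, *Math. Mag.* **90** (2017) 167–178; arXiv:1403.6453.

**Summary** We study the best predetermined, nested arrangement of group tests when the prevalence is drawn from a fixed prior on $(0,1)$. For every such prior, the optimal expected number of tests on $n$ samples is $\gamma n+O(1)$. A finite pool attains the rate $\gamma$ exactly when $\Pr(p\le x)=O(x)$. Otherwise binary arrangements lose a fixed amount per sample, and optimal arrangements follow another rule, with boundedly many exceptions in each family for any given accuracy. A group is divided into nearly equal parts, whose number is close to the reciprocal of the probability that it contains exactly one positive sample. For beta priors with first parameter $a<1$, the number of layers is $\ln\ln n/\ln(1/(1-a))+O(1)$.
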